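# An Asymptotically Sharp Offer-Based Condition for the Exact Relaxation of Storage Complementarity Constraints in Ramp-Limited Single-Bus Dispatch

Claude

*Autonomous unpublished manuscript*

*Abstract*—A relaxed dispatch model avoids simultaneous charging and discharging (SCD) when its locational marginal prices (LMPs) exceed a threshold θ set by the storage. These prices are unknown before the model is solved. We determine how far they can be replaced by the range of generator offers. The setting is a single bus with linear storage fees, no reserves or self-discharge, and a load that can be served without storage. With T periods and G ramp-limited units, SCD is excluded if the lowest offer exceeds θ by W/(1−γ) times the offer spread. Here γ is the round-trip efficiency, and W is explicit and of order T·min{G,T}. Counterexamples show that this factor is optimal, including its leading constant, as T and G grow. For any fixed penalty and offer interval above θ, and unbounded T and G, it is NP-hard to tell whether the saving that the relaxation attributes to one storage is entirely real or entirely fictitious. If the load cannot be served without storage, no penalty need work, even for three periods.

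## I. Introduction

### A. Background

A storage cannot charge and discharge at once. This requirement is non-convex and is often dropped from dispatch models. Wang, Wu, Lin, Xu and Li [1] justify dropping it when the LMP exceeds a threshold θ, which may be negative (their Condition C2).

The LMP is an output of the optimization, so [1] supplements C2 in three ways. It forecasts the LMP, it charts the exactness region against the renewable offer, and it raises a loss penalty σ, stating that a large enough σ guarantees C2. This raises the question of what the offers and the penalty can guarantee without a forecast. The generator ramp limits in the model of [1] make the question nontrivial, since ramping is well known to push prices below every offer.

### B. Previous research

Earlier results fall into four groups.

*i)* Conditions on the LMP are given in [1]–[3]. They can be verified after solving, or estimated from forecasts.

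*ii)* For a single price-taking storage the prices are data. A priori conditions are given in [4], and a necessary and sufficient condition in [5]. Polynomial algorithms and an approximation scheme for the related warehouse problem are given in [6].

*iii)* Some guarantees need no prices. Results for single-bus dispatch with increasing costs in each period are reviewed in [7]. The closest work is that of Han, Jiang, Dey and Xie [8], who give one penalty that makes the relaxation exact and another that leaves the storage unused. Their model has no ramp limits and can discard unlimited surplus at a known cost, which puts a floor under the LMP. Without such disposal, the floor has to be proved.

*iv)* Counterexamples to published exactness criteria are given in [9] for models with additional binary decisions.

We know of no earlier offer-based guarantee under ramp limits without disposal, and no lower bound on the penalty that such a guarantee needs.

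### C. Contributions

The results concern the single-bus model of Section II. The first three assume that the load can be served without storage.

1) We give a condition on the offers and the penalty that implies C2, for any number of storages (Theorem 1).
2) We show that it is asymptotically optimal, with the exact leading constant (Theorem 2). The required margin is asymptotically 1/(1−γ) times a margin that suffices for the storage-free prices.
3) We show that, at any fixed penalty, no polynomial method always recovers a positive fraction of the value of one storage unless P = NP. This holds even when C2 is satisfied with "≥" in place of ">" (Theorem 3).
4) We show that without this assumption the statement of [1] on large penalties is false (Proposition 1).

The proof of Theorem 1 borrows the disposal variable of [8]. It also uses two classical ideas: sign-compatible decomposition [10], and the representation of time intervals as edges of a graph [11].

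Section II gives the model, Section III the results, Section IV numerical examples and Section V the conclusions. The proofs are in the appendices.

## II. Mathematical Model Formulation

We use the economic dispatch model of [1] on one bus, without reserves or self-discharge. There are T periods of unit length.

### A. Objective function

$$\min\ \sum_{g,t}C_{g,t}(p_{g,t})+\sum_{n,t}\left(\kappa_n^{\rm ch}p_{n,t}^{\rm ch}+\kappa_n^{\rm dc}p_{n,t}^{\rm dc}\right).\tag{1}$$

Each generation cost $C_{g,t}$ is convex, with all slopes in the *offer interval* $[\underline c,\bar c]$. The *spread* is $\Delta=\bar c-\underline c>0$. The storage coefficients combine constant fees with the loss penalty of [1]:

$$\kappa_n^{\rm ch}=a_n^{\rm ch}+\sigma(1-\eta_n^{\rm ch}),\qquad \kappa_n^{\rm dc}=a_n^{\rm dc}+\sigma(1/\eta_n^{\rm dc}-1).$$

The round-trip efficiency is $\gamma_n=\eta_n^{\rm ch}\eta_n^{\rm dc}\in(0,1)$.

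### B. Operational constraints

$$\sum_g p_{g,t}=d_t+\sum_n\left(p_{n,t}^{\rm ch}-p_{n,t}^{\rm dc}\right)\qquad(\lambda_t)\tag{2}$$

$$\underline P_{g,t}\le p_{g,t}\le\bar P_{g,t},\qquad -RD_g\le p_{g,t+1}-p_{g,t}\le RU_g\tag{3}$$

$$p_{n,t}^{\rm ch},\,p_{n,t}^{\rm dc}\ge0,\qquad p_{n,t}^{\rm ch}/\bar P_n^{\rm ch}+p_{n,t}^{\rm dc}/\bar P_n^{\rm dc}\le1\tag{4}$$

$$e_{n,t}=e_{n,t-1}+\gamma_np_{n,t}^{\rm ch}-p_{n,t}^{\rm dc}\in[0,\bar E_n],\qquad e_{n,T}=e_{n,0}.\tag{5}$$

At most G units have ramp limits. Any number of further units, such as renewables, have output limits only. The state $e_{n,t}$ is the stored energy above its minimum, multiplied by $\eta_n^{\rm dc}$. All storage ratings are positive.

Problem (1)–(5) is the *relaxed model*. The *exact model* also requires $p_{n,t}^{\rm ch}p_{n,t}^{\rm dc}=0$. An *LMP vector* is an optimal multiplier of (2) in the relaxed model. Condition C2 of [1] reads

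$$\lambda_t>\theta_n:=-\frac{\kappa_n^{\rm ch}+\gamma_n\kappa_n^{\rm dc}}{1-\gamma_n}=-\frac{a_n^{\rm ch}+\gamma_na_n^{\rm dc}}{1-\gamma_n}-\sigma\quad\text{for all }n,t.\tag{6}$$

If some LMP vector satisfies (6), no optimal solution has SCD. Otherwise, reducing $(p^{\rm ch}_{n,t},p^{\rm dc}_{n,t})$ by $\varepsilon(1,\gamma_n)$ would lower the Lagrangian by $\varepsilon(1-\gamma_n)(\lambda_t-\theta_n)$.

***Assumption 1***: *Constraints (2)–(3) are feasible with all storages idle.*

Under this assumption, the *value of storage* in either model is the storage-free optimal cost minus that model's optimal cost.

## III. Offer-Based Exact Relaxation Conditions and Their Limits

### A. A sufficient condition without price forecasts

Define

$$W=W(T,G)=\sum_{t=1}^T\min\left\{t,\ T+1-t,\ \frac{G+1}{2}\right\}.\tag{7}$$

For $G\ge1$ this is of order $T\min\{G,T\}$. For $G\ge T$ it equals $\lfloor(T+1)^2/4\rfloor$.

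**Theorem 1**: *Suppose that Assumption 1 holds and that*

$$\textbf{CO:}\qquad(1-\gamma_n)(\underline c-\theta_n)\ge W\Delta\quad\text{for every storage }n.\tag{8}$$

*(a) Some LMP vector satisfies $\lambda_t\ge\underline c-W\Delta>\theta_n$ for all n and t. Hence C2 holds, and no optimal solution of the relaxed model has SCD.*

*(b) If moreover $(1-\gamma_n)(\underline c-\theta_n)>(1+\gamma_n)W\Delta$ for every n, all storages are idle in every optimal solution.*

*Proof*: See Appendix A. ∎

***Remark 1***: By (6), Condition CO prescribes the penalty

$$\sigma\ge\max_n\frac{W\Delta-a_n^{\rm ch}-\gamma_na_n^{\rm dc}}{1-\gamma_n}-\underline c .$$

It requires no knowledge of loads, capacities or ramp rates.

### B. The condition is asymptotically optimal

For integers $k\ge1$, $L=T-k-4$ and $2\le m\le L/2$, put

$$\rho=\frac{(k+\gamma)\,m(L-m)}{k(1-\gamma)+2-\gamma},\qquad \rho_0=\max\left\{m(L-m),\ \frac{1+\gamma}{1-\gamma}(L-1)\right\}.\tag{9}$$

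**Theorem 2**: *Fix one storage with $e_0=0$ and arbitrary ratings, fees and penalty. Fix an offer interval with $\underline c>\theta$.*

*(a) Suppose that $\rho>\rho_0$ and $\underline c-\theta<\rho\Delta$. Then there is an instance satisfying Assumption 1 in which the storage has value zero in the exact model and positive value in the relaxed model. It has $2m+3$ units, each with constant limits and a constant offer in $[\underline c,\bar c]$.*

*(b) For fixed γ, as $\min\{T,G\}\to\infty$, one can choose k and m with $2m+3\le G$, $\rho>\rho_0$ and*

$$(1-\gamma)\rho\ge(1-o(1))\,W(T,G).$$

*Thus, for every fixed $\varepsilon\in(0,1)$, Condition CO with $(1-\varepsilon)W$ in place of W does not exclude SCD.*

*Proof*: See Appendices B and C. ∎

***Remark 2***: The factor $1/(1-\gamma)$ is caused by the storage itself. Applied without storage, Theorem 1 gives prices of at least $\underline c-W\Delta$. These pass C2 as soon as $\underline c-\theta>W\Delta$. Theorem 2 shows that connecting one storage can still force an LMP down to θ or below until the margin is asymptotically $1/(1-\gamma)$ times larger. From that point on, the storage-free floor $\underline c-W\Delta$ is valid again.

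***Remark 3***: By Theorems 1(b) and 2, the least margin that always excludes SCD is asymptotically within a factor $1+\gamma<2$ of a margin that excludes all use of storage.

### C. Limits of other methods and of larger penalties

On long horizons the difficulty is not specific to this relaxation.

**Theorem 3**: *Fix one storage with $e_0=0$, its fees and penalty, and an offer interval with $\theta<\underline c<\bar c$, all rational. Let T and G be part of the input. Consider instances in which*

- *Assumption 1 holds;*
- *each unit has constant limits, $RU_g=RD_g$ and a constant offer in $[\underline c,\bar c]$;*
- *some LMP vector satisfies $\lambda_t\ge\theta$ for all t;*
- *the storage has value $V>0$ in the relaxed model.*

*It is NP-hard to distinguish those whose exact value is V from those whose exact value is 0. This remains so when V and all data are ratios of polynomially bounded integers.*

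*Proof*: See Appendices B and D. ∎

Hence, unless P = NP, no polynomial algorithm decides exactness on these instances, and none always returns an SCD-free dispatch with a positive fraction of the storage's value.

Finally, Assumption 1 cannot be weakened to feasibility of the exact model.

**Proposition 1**: *For every $\gamma\in(0,1)$ and $0\le\underline c<\bar c$, there is an instance with three periods, two units and one storage with zero fees, whose exact model is feasible. For every $\sigma\ge0$, its relaxed optimal cost is at least $\Delta(1-\gamma)/\gamma$ below its exact optimal cost. In particular, no penalty makes C2 hold.*

*Proof*: See Appendix E. ∎

***Remark 4***: The counterexamples are also instances of the ACOPF model of [1], with one bus and zero reactive demand, reserve requirements and self-discharge. The negative results therefore apply to that model. Theorem 1 is not claimed for networks, reserves or self-discharge. The units in Theorem 2 ramp down faster than they ramp up, as (3) permits. That theorem does not rule out better conditions that use further data, such as ramp rates or loads.

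## IV. Numerical Examples

All figures below are evaluations of closed-form expressions, with $\eta^{\rm ch}=\eta^{\rm dc}=0.9$.

### A. A day-ahead counterexample

Take the fees $a^{\rm ch}=a^{\rm dc}=15$ and the penalty $\sigma=3$ used in [1], with prices in dollars per MWh. Then $\theta\approx-145.89$. Let every offer be 20 or 21.1.

For $T=24$, $k=4$ and $m=8$, we have $\rho\approx157.9$, $\rho_0\approx142.9$ and $(\underline c-\theta)/\Delta\approx150.8$. Theorem 2 gives a system of 19 units in which the storage is worthless. Yet the relaxed model can profit from a positive multiple of the schedule in Table I.

TABLE I. SCHEDULE OF APPENDIX C

| Period | 1 | 2 | 3–18 | 19 | 20–23 | 24 |
|---|---|---|---|---|---|---|
| Net charging | 1 | −0.81 | 0 | 4 | −0.81 | 1 (by SCD) |

The schedule loses 1.95 MWh, which costs 323.49 dollars in generation, fees and penalty. It moves 307.84 MWh from the dearer units to the cheaper ones, which saves 338.62 dollars. SCD is therefore profitable although all offers are positive and exceed θ by more than 165.

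### B. Size of the required margin

Table II bounds the least ratio $(\underline c-\theta)/\Delta$ that excludes SCD in all instances satisfying Assumption 1, with G unrestricted.

TABLE II. BOUNDS ON THE LEAST SAFE RATIO

| T | (k, m) | Necessary (Theorem 2) | Sufficient (Theorem 1) |
|---|---|---|---|
| 24 | (4, 8) | 157 | 822 |
| 96 | (12, 40) | 5,906 | 12,379 |
| 288 | (24, 130) | 72,919 | 109,895 |
| 8760 | (150, 4303) | 9.40×10⁷ | 1.01×10⁸ |

## V. Conclusion

On a single bus that can operate without storage, the LMP in Condition C2 can be replaced by the lowest offer at the price of a margin $W\Delta/(1-\gamma)$. Asymptotically, no smaller margin suffices. This margin is so large that a penalty chosen from the offers alone is of little practical use, and useful certificates must draw on further system data. The exact margin for short horizons remains open.

## Appendix A: Proof of Theorem 1

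Here and below, $\mathbf 1_I$ is the indicator vector of a set of periods. *Node* $\tau\in\{0,\dots,T\}$ lies between periods τ and τ+1. For $y\in\mathbb R^T$, put $\partial y(\tau)=y_{\tau+1}-y_\tau$, where $y_0=y_{T+1}=0$.

Regard an interval $(i,j]$ as an edge of length $j-i$ between nodes i and j. The vector $\partial\mathbf 1_{(i,j]}$ equals +1 at i, −1 at j and 0 elsewhere. This gives the following fact.

**(F)** A vector y is a linear combination of the indicators of given intervals if and only if $\partial y$ sums to zero on each component of their graph. Isolated nodes count as components.

*Step 1: Transfers.* View a relaxed storage schedule as a flow along the periods. Period t has supply $\gamma p_t^{\rm ch}$ and demand $p_t^{\rm dc}$, and the signed flow from t to t+1 is $e_t-e_0$.

Path decomposition splits the schedule into *transfers*. A transfer $f=(s,t)$ charges $x_f\ge0$ in period s and discharges $\gamma x_f$ in period t, where $s=t$ is allowed. Every path follows the direction of the flow. Reducing any of the $x_f$ therefore moves each $e_t$ towards $e_0$ and preserves (4)–(5). We write $\gamma_f,\theta_f$ for the data of the storage that performs f.

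*Step 2: Disposal.* Fix $\ell<\underline c-W\Delta$. Add a variable $z_t\ge0$ to the right side of (2), and add $-\ell\sum_tz_t$ to (1). Take an optimal solution of this augmented model, with outputs $p^*$, transfers $x^*$ and disposal $z^*$. We show that $z^*=0$.

Let $p^0$ be a storage-free dispatch and $h^*=p^*-p^0$. Let K be the cone of triples $(h,x,z)$ such that:

- each $h_{g,t}$ is zero or has the sign of $h^*_{g,t}$;
- for ramp-limited units, the same holds for the differences $h_{g,t+1}-h_{g,t}$;
- $x,z\ge0$, and they vanish wherever $x^*,z^*$ do;
- the following balance holds:

$$\sum_gh_g=y:=z+\sum_{f=(s,t)}x_f\left(\mathbf 1_{\{s\}}-\gamma_f\mathbf 1_{\{t\}}\right).\tag{10}$$

The cone K is pointed and polyhedral, and contains $(h^*,x^*,z^*)$. Subtracting a small multiple of any element of K from the optimum is feasible, since each output and each constrained ramp moves towards its value in $p^0$.

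Put $X=\sum_fx_f$ and $Z=\sum_tz_t$. Let $H^+$ and $H^-$ be the sums of the positive and negative parts of all $h_{g,t}$. By (10),

$$H^+-H^-=Z+\sum_f(1-\gamma_f)x_f\ge0.$$

Per unit of the multiple subtracted, the cost falls by at least

$$\begin{aligned}&\underline cH^+-\bar cH^--\sum_f\theta_f(1-\gamma_f)x_f-\ell Z\\&\qquad=(\underline c-\ell)Z+\sum_f(1-\gamma_f)(\underline c-\theta_f)x_f-\Delta H^-.\end{aligned}\tag{11}$$

Suppose that $z^*\ne0$. Then some extreme ray $(h,x,z)$ of K has $Z>0$. We prove for this ray that

$$H^-\le W(X+Z).\tag{12}$$

With CO and $\underline c-\ell>W\Delta$, this makes (11) positive, contradicting optimality.

*Step 3: Independence.* For a ramp-limited unit, a *piece* is a maximal interval on which $h_g$ is constant and nonzero. For any other unit, a piece is a single period with $h_{g,t}\ne0$. Call a transfer *active* if $x_f>0$.

Assign arbitrary real values to the pieces, the active transfers and the positive entries of z, subject to (10). The resulting triple satisfies with equality every constraint of K that is tight at the ray. It is therefore a multiple of the ray.

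Since $z\neq0$, the only such assignment without disposal is zero. Hence the indicators of the pieces and the vectors $\mathbf 1_{\{s\}}-\gamma_f\mathbf 1_{\{t\}}$ of the active transfers are linearly independent. In particular, the pieces form a forest on the nodes.

*Step 4: A matching argument.* Write $\partial y$ as a sum of signed masses:

- a transfer contributes $x_f,\,-x_f,\,-\gamma_fx_f,\,\gamma_fx_f$ at nodes $s-1,\,s,\,t-1,\,t$;
- a disposal contributes $z_t,\,-z_t$ at nodes $t-1,\,t$.

By (F), the masses in each component 𝒞 of the forest sum to zero. Let $M_{\mathcal C}$ be the sum of their absolute values. Then

$$\sum_{\mathcal C}M_{\mathcal C}=2Z+2\sum_f(1+\gamma_f)x_f.\tag{13}$$

Fix a component $\mathcal C_0$. Form a matrix with one row for each other component and one column for each active transfer. Its entry is the sum of $\partial(\mathbf 1_{\{s\}}-\gamma_f\mathbf 1_{\{t\}})$ over that component.

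The columns are independent. Indeed, a combination that vanishes on these rows also sums to zero on $\mathcal C_0$, since every vector of the form $\partial(\cdot)$ has total sum zero. By (F), the corresponding combination of transfer vectors lies in the span of the pieces. By Step 3 it is trivial.

A nonzero term of a nonzero maximal minor now assigns to the active transfers distinct components $\mathcal C(f)\ne\mathcal C_0$, each containing a mass of f. That mass has absolute value at least $\gamma_fx_f$, and the masses in $\mathcal C(f)$ sum to zero. So $M_{\mathcal C(f)}\ge2\gamma_fx_f$. By (13),

$$M_{\mathcal C_0}\le2(X+Z)\quad\text{for every component }\mathcal C_0.\tag{14}$$

*Step 5: Path lengths.* The values of the pieces form a flow on the forest with net outflow $\partial y$. In component 𝒞, this flow decomposes into paths of total value at most $M_{\mathcal C}/2$. Choose a longest path in each component. By (14),

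$$H^++H^-=\sum_{\text{pieces}}|\text{value}|\cdot\text{length}\le(X+Z)\cdot(\text{total length of the chosen paths}).$$

We count the edges of the chosen paths that cover period t. Each joins one of the t nodes before that period to one of the $T+1-t$ nodes after it. The paths are node-disjoint, so there are at most $2\min\{t,T+1-t\}$ such edges.

There are also at most $G+1$ of them. Each ramp-limited unit supplies at most one, and by independence all other units together supply at most one. The total length is thus at most 2W. Since $H^-\le H^+$, inequality (12) follows.

*Step 6: Prices.* We have shown that $z^*=0$. The constraints are linear, so the KKT conditions of the augmented model hold. They give an LMP vector of the relaxed model with $\lambda_t\ge\ell$ for all t.

The LMP vectors form a polyhedron, and ℓ can be arbitrarily close to $\underline c-W\Delta$. So some LMP vector has all entries at least $\underline c-W\Delta$. Condition CO gives $\underline c-W\Delta>\theta_n$, which proves (a).

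For (b), omit the disposal. If an optimum uses storage, some extreme ray of K has $x\ne0$. Its pieces form a forest by the argument of Step 3. Using (13) in place of (14) gives $H^-\le W\sum_f(1+\gamma_f)x_f$, so (11) is again positive. ∎

## Appendix B: Construction of Generating Units

From now on there is one storage, and $y=p^{\rm ch}-p^{\rm dc}$. By (5), its cost in (1) equals $-\theta\sum_ty_t$. Delete this cost and subtract θ from every offer. By (2), this changes the objective by a constant, and it lowers every LMP by θ. We work in these shifted prices, in which the offers lie in $[a,a+\Delta]$ with $a=\underline c-\theta$.

Let $\lambda\in\mathbb R^T$ and an interval $I=(i,j]$ be given. Let c be the average of λ on I. Define ψ on the nodes by $\psi_i=0$ and $\psi_t-\psi_{t-1}=\lambda_t-c$, so that $\psi_j=0$. Let $i_0\le i$ and $j_0\ge j$ be the first and last nodes at which $\psi\ge0$.

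***Lemma 1***: *Suppose that $\psi_0,\psi_T\le0$, that $\lambda_t\ge c$ for $t\le i_0$, and that $\lambda_t\le c$ for $t>j_0$. For every $R>0$, there is a unit with offer c and constant limits, and a schedule $p^0$ of it, with the following properties.*

*(i) The schedule $p^0+\alpha\mathbf 1_I$ is feasible whenever $|\alpha|\le R$.*

*(ii) Every feasible schedule $p^0+h$ has $Q(h):=\sum_t(c-\lambda_t)h_t\ge0$.*

*(iii) Suppose also that $(i_0,j_0)=(i,j)$, that $|\lambda_t-c|\ge\mu>0$ outside I, and that $\psi_\tau\ge\mu$ for $i<\tau<j$. Then one may take $RU=RD$, and $Q(h)\ge\mu\,\|h-h_{i+1}\mathbf 1_I\|_\infty$.*

*Proof*: Take $RD=4R$ and $RU=R/T$. Define $p^0_0,\dots,p^0_{T+1}$ as follows. The sequence is zero for $t>j_0$. For $i_0\le\tau\le j_0$, its steps are

$$p^0_{\tau+1}-p^0_\tau=\begin{cases}-4R,&\psi_\tau>0,\\-2R,&\psi_\tau=0,\\R/T,&\psi_\tau<0.\end{cases}$$

For $t\le i_0$ it is constant, with value $\bar P$. Give the unit the output limits $[0,\bar P]$.

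The steps at $i_0$ and $j_0$ are at most $-2R$, and the upward steps total at most R. Hence $R\le p_t^0\le\bar P-R$ for $i_0<t\le j_0$. The steps at i and j equal $-2R$. This proves (i).

Let $\hat\psi$ equal ψ on $[i_0,j_0]$ and zero elsewhere, and put $r=\psi-\hat\psi$. Since $\hat\psi_0=\hat\psi_T=0$, summation by parts gives

$$Q(h)=-\sum_{t=1}^T(r_t-r_{t-1})h_t+\sum_{\tau=1}^{T-1}\hat\psi_\tau(h_{\tau+1}-h_\tau).$$

The difference $r_t-r_{t-1}$ is nonnegative for $t\le i_0$, where $h_t\le0$. It is nonpositive for $t>j_0$, where $h_t\ge0$, and it is zero in between. If $\hat\psi_\tau>0$, the step at τ is at its lower limit. If $\hat\psi_\tau<0$, it is at its upper limit. So every term is nonnegative, which proves (ii).

In case (iii) there are no upward steps, so RU may be raised to 4R. The same identity gives

$$Q(h)\ge\mu\sum_{t\notin I}|h_t|+\mu\sum_{i<\tau<j}|h_{\tau+1}-h_\tau|,$$

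which implies the stated bound. ∎

Given λ and several intervals $I_g$, we build one unit for each interval and set the load to $d=\sum_gp_g^0$. Assumption 1 then holds. Every feasible dispatch has $\sum_gh_g=y$, so its cost minus the cost of $p^0$ is

$$\sum_gQ_g(h_g)+\lambda\cdot y.\tag{15}$$

Thus $p^0$ is optimal without storage. Also, $Q_g(\alpha\mathbf 1_{I_g})=0$ for every α.

## Appendix C: Proof of Theorem 2

*Step 1: Prices.* Put $\delta=\min\{\Delta,a/\rho_0\}$, so that $\rho_0\le a/\delta<\rho$. Let

$$B=m(L-m)\delta,\qquad\zeta=\frac{B-(1-\gamma)a}{\gamma}.$$

We have $B\le a$ because $a/\delta\ge\rho_0$. We have $\zeta>0$ because $\rho<m(L-m)/(1-\gamma)$.

Write $\lambda_t=a+\Phi_t-\Phi_{t-1}$ for a function Φ on the nodes. For $j=0,\dots,m$, put $l_j=m+2-j$ and $r_j=L-m+2+j$, and set

$$\Phi_{l_j}=\Phi_{r_j}=j(L-2m+j)\delta .$$

Set $\Phi=0$ between $l_0$ and $r_0$. On nodes $2,\dots,L+2$, the function Φ is convex and equals B at both ends. The prices of periods $3,\dots,L+2$ lie within $(L-1)\delta$ of a.

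The remaining prices are

$$\begin{gathered}\lambda_2=a+B+k\zeta,\qquad\lambda_1=\gamma\lambda_2,\qquad\lambda_{L+3}=a-B,\\ \lambda_{L+4}=\dots=\lambda_{T-1}=a-\zeta=(a-B)/\gamma,\qquad\lambda_T=2a-\lambda_1 .\end{gathered}$$

Since $a/\delta<\rho$,

$$\lambda_T=\big(k(1-\gamma)+2-\gamma\big)a-(k+\gamma)B<0.\tag{16}$$

Consequently $\lambda_2>\lambda_1>2a$. Moreover $\Phi_{L+3}=0$, $\Phi_1=\Phi_{T-1}=-k\zeta$ and $\Phi_0=\Phi_T<-a$. The minimum of Φ is $\Phi_0$ and its maximum is B.

*Step 2: Units.* Use the following $2m+3$ intervals:

- $(0,T]$, $(1,T-1]$, $(l_0,L+3]$, and $(l_j,r_j]$ for $1\le j\le m$, all with average price a;
- $(l_j,r_{j+1}]$ for $0\le j<m$, with average price $a+\delta$.

For each interval, ψ is Φ minus the line that meets Φ at its two ends. In the first group, the line is horizontal at a height between $\Phi_0$ and B. In the second group it has slope δ. By convexity it is then at most Φ at nodes 2 and $L+2$, and on $[0,T]$ it is at least $-(m+2)\delta\ge-B\ge-a$.

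In both groups, $\psi_0,\psi_T\le0$, $i_0\le2$ and $j_0\ge L+2$. The first two prices exceed $2a\ge a+\delta$, and the prices after period $L+2$ are at most a. So Lemma 1 applies, say with $R=1$.

*Step 3: The exact value is zero.* We claim that $\lambda_s\ge\gamma\lambda_t$ whenever $s<t$.

- For $s\le2$, this holds because $\lambda_2$ is the largest price and $\lambda_2>\lambda_1=\gamma\lambda_2$.
- For $3\le s\le L+2$, the bound $a/\delta\ge\rho_0$ gives $\lambda_s\ge a-(L-1)\delta\ge\gamma\big(a+(L-1)\delta\big)\ge\gamma\lambda_t$.
- For $L+3\le s<T$, we have $\lambda_s\ge a-B=\gamma(a-\zeta)\ge\gamma\lambda_t$.

Since $e_0=0$, every transfer of an SCD-free schedule has $s<t$. Hence $\lambda\cdot y=\sum_fx_f(\lambda_s-\gamma\lambda_t)\ge0$, and (15) is nonnegative.

*Step 4: The relaxed value is positive.* Take

$$y=\varepsilon\,(1,\ -\gamma,\ \underbrace{0,\dots,0}_{L},\ k,\ \underbrace{-\gamma,\dots,-\gamma}_{k},\ 1).$$

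In the last period use $p^{\rm ch}=\varepsilon/(1-\gamma)$ and $p^{\rm dc}=\gamma\varepsilon/(1-\gamma)$. Use no SCD elsewhere. For small ε this satisfies (4)–(5). The nonzero entries of $\partial y/\varepsilon$ are

- $1,\,-1$ at nodes $0,\,T$;
- $-1-\gamma,\,1+\gamma$ at nodes $1,\,T-1$;
- $\gamma,\,k,\,-k-\gamma$ at nodes $2,\,L+2,\,L+3$.

Each group sums to zero and lies in one component of the interval graph. For the third group, the connecting path is $l_m,r_m,l_{m-1},\dots,r_1,l_0,L+3$.

By (F), $y=\sum_g\alpha_g\mathbf 1_{I_g}$ for some $\alpha_g$ proportional to ε. For small ε this dispatch is feasible by Lemma 1(i). Its cost (15) is $\lambda\cdot y=\varepsilon\lambda_T$, which is negative by (16). This proves (a).

*Step 5: Asymptotics.* Take $k=\lceil\sqrt T\,\rceil$ and $m=\min\{\lfloor(G-3)/2\rfloor,\lfloor L/2\rfloor\}$. With $q=\min\{\lceil(G+1)/2\rceil,\lceil T/2\rceil\}$, definition (7) gives $W\le q(T+1-q)$.

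As $\min\{T,G\}\to\infty$, each of the ratios

$$\frac mq,\qquad\frac{L-m}{T+1-q},\qquad\frac{(1-\gamma)\rho}{m(L-m)}$$

tends to 1. Also $m(L-m)/(L-1)\ge m/2\to\infty$, so eventually $\rho>\rho_0$. This proves (b). ∎

## Appendix D: Proof of Theorem 3

We reduce from positive one-in-three satisfiability, which is NP-complete [12, problem LO4]. The input consists of clauses of three variables each, over ν Boolean variables. The question is whether some assignment makes exactly one variable true in every clause.

*Step 1: Equations.* Introduce nonnegative symbols $w,u,w',u',x_i,\bar x_i$ and the equations

$$\begin{gathered}\gamma(w+\dots+w)=u+\dots+u\quad(N\text{ terms on each side}),\\ \gamma(x_i+\bar x_i)=u\ \text{ for each }i,\qquad\gamma(x_i+x_j+x_l)=u\ \text{ for each clause},\\ \gamma\textstyle\sum_ix_i=u',\qquad\gamma w'=\sum_i\bar x_i.\end{gathered}\tag{17}$$

Let M be the number of equations. Put $w_0=\bar E/(\gamma N)$ and $R=(\nu+1)w_0/\gamma$. Choose $N=O(\nu)$ so that $R\le\min\{\bar E,\bar P^{\rm ch},\bar P^{\rm dc}\}$.

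*Step 2: Periods and prices.* Let $b=a+\Delta$, and let $\varepsilon\in(0,1)$ be a parameter fixed in Step 6. Each period receives a number $v_t\ge0$. Its price is $\gamma v_t$ for a *charging period*, $v_t$ for a *discharging period*, and $(1+\gamma)v_t/2$ otherwise. The horizon has four consecutive parts.

1) *Blocks.* The rth equation gives a block with one charging period for each symbol on its left, followed by one discharging period for each symbol on its right. These *active* periods are each preceded and followed by an extra *rest* period of the block. On block r, $v_t=b/\gamma+M+1-r$. The only exception is that v is lowered by ε up to and including the last charging period $t^*$ of block 1.
2) *Plateau.* There are H periods with $v_t=(a+b)/(1+\gamma)$, and hence price $(a+b)/2$.
3) *Link part.* These periods have $v_t=a/(1+\gamma)$, and hence price $a/2$. There is one more of them than there are active periods.
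4) *Output part.* There are $\nu+4$ periods with $v_t=0$. They carry the expressions
$$w,\quad w',\quad x_1-\bar x_1,\ \dots,\ x_\nu-\bar x_\nu,\quad-u',\quad-u.$$

*Step 3: Units.* An occurrence of a symbol is positive in a charging period and negative in a discharging period. In the output part it has the displayed sign. A positive occurrence in period t has *plus node* $t-1$ and *minus node* t. For a negative occurrence these are exchanged.

Consider a symbol with active periods $t_1,\dots,t_k$ and its single output occurrence $t_0$. Introduce intervals that join

- the plus node of $t_1$ to the minus node of $t_0$;
- the minus node of $t_k$ to the plus node of $t_0$;
- for each $l<k$, both the minus node of $t_l$ and the plus node of $t_{l+1}$ to one unused node between two link periods.

Each node next to an active period is the left end of exactly one interval. For a symbol with value ξ, give its intervals the coefficient ξ if they start at a plus node, and −ξ otherwise. Applying ∂ shows that their sum equals ±ξ at the symbol's occurrences, with the correct signs, and zero elsewhere. Call the sum over all symbols the *intended profile*.

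Every interval contains the plateau. Choose

$$H=\Big\lceil\frac2\Delta\sum_{t\notin\text{plateau}}\Big|\lambda_t-\frac{a+b}2\Big|\Big\rceil,$$

so that every interval has average price in $[a,b]$.

Put $\mu=\min\{\gamma,a/2\}$. For each interval, ψ rises by at least μ in every block period and is affine on the plateau. It falls by at least μ in every later period. The interval begins with a block period and ends after the plateau. So Lemma 1, including (iii), applies with the R chosen above.

*Step 4: A cost identity.* Since $e_0=e_T=0$,

$$\lambda\cdot y=\sum_t\big[(\lambda_t-\gamma v_t)p_t^{\rm ch}+(v_t-\lambda_t)p_t^{\rm dc}\big]+\sum_{t<T}(v_t-v_{t+1})e_t.\tag{18}$$

Every term is nonnegative except $-\varepsilon e_{t^*}$. So (15) equals $S-\varepsilon e_{t^*}\ge-\varepsilon\bar E$, where S is the sum of all $Q_g$ and all other terms of (18). This bound on the expression (15) does not use (2), so it also bounds the Lagrangian at λ.

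*Step 5: Attaining the bound.* Set $w=w_0$, $x_i=w_0/3$ and $\bar x_i=2w_0/3$, and determine the other symbols from (17). All values are at most R. Follow the intended profile. In the output period of $x_i-\bar x_i$, use $p^{\rm ch}=x_i$ and $p^{\rm dc}=\bar x_i$.

In each block, e rises and then returns to zero. Its peak is $\bar E$ in block 1 and at most R in the others. In the output part, e stays in $[0,(\nu+1)w_0]$ and ends at zero. The dispatch is thus feasible, with $S=0$ and $e_{t^*}=\bar E$.

It follows that $V=\varepsilon\bar E$ and that λ is an LMP vector. Since $\lambda\ge0$, the unshifted LMPs are at least θ.

If the formula is satisfiable, take instead $(x_i,\bar x_i)=(w_0,0)$ for true variables and $(0,w_0)$ for false ones. The same argument attains V without SCD.

*Step 6: Unsatisfiable formulas.* Consider any SCD-free dispatch. Write $A\approx A'$ if $|A-A'|$ is at most S times a fixed polynomial in the size of the formula. The polynomial may depend on the fixed data, but not on ε or H.

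By Lemma 1(iii), $y\approx\sum_g\alpha_g\mathbf 1_{I_g}$ in every period, for some coefficients $\alpha_g$. The coefficients in (18) give the following estimates:

- $p^{\rm ch},p^{\rm dc}\approx0$ in rest and link periods;
- $p^{\rm dc}\approx0$ in charging periods, and $p^{\rm ch}\approx0$ in discharging periods;
- $e\approx0$ at the end of every block and at the end of the link part.

Define the value of an active period as its $p^{\rm ch}$ or $p^{\rm dc}$, according to its type. At a node next to that period, the jump of y shows that the interval starting there has $\alpha_g\approx\pm$ that value, with the sign of the node. At a link node the jump is $\approx0$, so consecutive occurrences of a symbol have approximately equal values.

Give each symbol the value of its first occurrence. Then y is approximately the intended profile, and (17) holds with ≈ in place of equality.

Without SCD, $e_t-e_{t-1}=\varphi(y_t)$, where $\varphi(y)=\min\{\gamma y,y\}$ is 1-Lipschitz. For $x,\bar x\ge0$,

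$$\varphi(x-\bar x)=\gamma x-\bar x+(1-\gamma)\min\{x,\bar x\}.$$

Summing over the output part and using (17) gives

$$0\approx\gamma w+\gamma w'+\sum_i\varphi(x_i-\bar x_i)-u'-u\approx(1-\gamma)\sum_i\min\{x_i,\bar x_i\}.$$

Call variable i true if $x_i\ge\bar x_i$. Since $x_i+\bar x_i\approx w$, true variables have $x_i\approx w$ and false ones have $x_i\approx0$. Some clause has 0, 2 or 3 true variables, while its sum is $\approx w$. Hence $w\approx0$ and $e_{t^*}\approx\gamma Nw\approx0$.

We have shown that $e_{t^*}\le\pi S$ for a fixed polynomial π in the size of the formula, which we may take to have positive integer values. Choose $\varepsilon=1/(2\pi)$. Then $S-\varepsilon e_{t^*}\ge0$, so the exact value is zero.

With this ε, the horizon and the number of units are polynomial. The value V and all data are ratios of polynomially bounded integers. ∎

## Appendix E: Proof of Proposition 1

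Let $\omega=3(1-\gamma)/(2\gamma)$ and $d=(1,\,6+\omega,\,1)$. The storage has $e_0=0$, $\bar E=2$, $\bar P^{\rm ch}=2/\gamma$ and $\bar P^{\rm dc}=1$. Unit 1 offers $\bar c$ and has $RU=1$. Unit 2 offers $\underline c$ and has $RD=1$. Both have output range $[0,4/\gamma]$, and their other ramp limits equal $4/\gamma$.

In the shifted prices of Appendix B, the cost is $a\sum_ty_t+\Delta\sum_tp_{1,t}$ up to a constant, with $a=\underline c+\sigma\ge0$. Every feasible dispatch satisfies

$$p_{1,2}\le p_{1,1}+1\le2+y_1,\qquad p_{2,2}\le p_{2,3}+1\le2+y_3,\qquad y_2\ge-1.$$

The balance in period 2 then gives $\sum_ty_t\ge\omega$ and $p_{1,2}\ge3+\omega-y_3$. Since $p_{1,1}\ge p_{1,2}-1$, the cost is at least

$$a\omega+\Delta(5+2\omega-2y_3).\tag{19}$$

Consider the following two storage schedules:

- $y=(3/(2\gamma),\,-1,\,-1/2)$, without SCD;
- $p^{\rm ch}=(1/\gamma,\,0,\,1/(2\gamma))$ and $p^{\rm dc}=(0,\,1,\,1/2)$.

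With $p_1=(1+y_1,\,2+y_1,\,0)$ and $p_2=(0,\,2+y_3,\,1+y_3)$, both are feasible and attain (19). The first shows that the exact model is feasible. The second has $y_3=(1-\gamma)/(2\gamma)$. Every SCD-free schedule has $y_3\le0$, because the storage ends empty. The gap is therefore at least $\Delta(1-\gamma)/\gamma$ for every $\sigma\ge0$. ∎
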